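\documentclass{article}
\usepackage[round]{natbib}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal Control of Time-Changed Branching Diffusions:\\
An Almost Sharp Rate in the Superprocess Limit for Smooth Data}
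\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of critical binary branching diffusions whose particles have mass $1/N$ and branch at a rate of order $N$. The drift and the branching rate depend jointly on the position, the whole population and the action. We assume that the data are bounded and twice differentiable in the position and in a normalized statistic of the population, that the branching rate is bounded below, and that the covariance of the motion is a constant matrix times the branching rate. For Poisson initial populations, we prove that the value converges to that of the relaxed control problem for the superprocess at rate $N^{-1+\varepsilon}$, for every $\varepsilon>0$. The exponent $1$ cannot be improved. For deterministic initial populations, we obtain the rate $N^{-1/3+\varepsilon}$. We use no convexity, no ellipticity of the motion and no regularity of the limiting value function. The proof runs two populations of different sizes on one random forest, and lets one of them copy the actions of the other while staying slightly ahead of it.
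\end{abstract}

\noindent{\small\textbf{MSC Classification---} 93E20, 60J68, 60J80, 60K35, 49L20.}

\noindent{\small\textbf{Keywords---} Stochastic control, relaxed control, branching diffusion processes, superprocesses, interacting branching rate, rate of convergence.}

\section{Introduction}

This paper is about the error made when a large, optimally controlled branching population is replaced by a controlled superprocess. If particles of mass $1/N$ branch critically at a rate of order $N$, the demographic noise survives in the limit, and the population becomes a measure-valued diffusion \citep[see][]{Perkins}. The limit is useful for optimization only if its optimal cost is close to that of the finite population. We prove this, with an almost optimal rate, for a class of models in which the intensity of the noise is both controlled and dependent on the population.

The \emph{control of branching diffusions} goes back to \citet{Ustunel} and \citet{Nisio}, and was developed by \citet{Claisse}. Interactions are treated by dynamic programming in \citet{OcelloV}. Our starting point is \citet{OcelloR}, who gives a relaxed formulation under mean-field interaction and proposes it as a basis for scaling limits. Controlled superprocesses are then introduced in \citet{OcelloS}, where the limit is considered for a fixed control and a verification theorem is proved. Convergence of the \emph{values} is a different question, because near-optimal controls change with $N$ and need not have any regularity. For birth and death processes without space, it is studied through backward equations by \citet{JM}.

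Much more is known in the \emph{law of large numbers regime}. Without branching, the limit theory is due to \citet{Lacker}, and rates are obtained in \citet{CDJS} and \citet{DDJ}. With branching, see \citet{CKLT} and \citet{EHLT} for the limiting control problem, and \citet{CRT} for rates without control. In that regime the individual noises average out. In ours they produce an infinite-dimensional noise with a square-root coefficient.

When the \emph{branching rate depends on the population}, this noise is difficult even without control. The construction of \citet{DK} handles interactions in the motion, whereas uniqueness for interacting branching rates is raised as an open problem in \citet[Section V.5]{Perkins}. Results are available on countable spaces \citep{BP} and for density-dependent rates on the line \citep{LXY}. We know of no published rate of convergence for the control of superprocesses, even with a constant branching rate.

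In the present work, we consider the rescaled critical binary model of \citet{OcelloS}, with drift $b(x,\lambda,a)$ and branching rate $N\gamma(x,\lambda,a)$. The data are bounded and twice differentiable in the state, in the sense of Assumptions H1--H2 below, and $\gamma$ is bounded below. Our structural restriction is that the volatility is $\sqrt{\gamma}\,\sigma_0$ for a constant, possibly degenerate, matrix $\sigma_0$. In other words, diffusion and reproduction run on the same clock, as in populations that disperse or mutate at birth. Let $\bar V^N(\lambda)$ be the value for a Poisson initial population with mean $\lambda$, and $V(\lambda)$ the relaxed value of the superprocess. Theorem~\ref{thm:main} states that
\[
|\bar V^N(\lambda)-V(\lambda)|\le C_\eps N^{-1+\eps},\qquad \eps>0,
\]
uniformly over bounded initial masses. No exponent larger than $1$ is possible. If the dynamics depend on the action only, the bound holds with $\eps=0$. For deterministic initial populations we get $N^{-1/3+\eps}$, which we do not claim to be sharp. None of these exponents depends on the dimension.

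The proof compares two population sizes directly. Both populations explore the same branching Brownian forest, each lineage at speed $\gamma$. One of them, the \emph{leader}, plays optimally. The other, the \emph{follower}, copies its actions. This is admissible as long as the follower is ahead on every lineage, for then the actions reveal nothing about its future. A lead of size $\Delta$ makes the states differ by $\sqrt\Delta$. However, this difference is almost centred given what the leader knows, and the leader learns it within a time of order $\Delta$. Its effect on the costs and on the lead is therefore of order $\Delta$ only, however irregular the control is. When some lineage comes close to losing its lead, the follower takes a larger one. We show that this happens rarely.

Several ingredients are classical. The two forests are related by the erasure of \citet{Neveu}. For its link with the Poissonization of superprocesses, see \citet{FS} and \citet{KR}. Representing interactions by many simultaneous time changes is due to \citet{Kurtz}, and \citet{DD} use time changes of the Brownian snake to construct interacting superprocesses. Our auxiliary problem with free coefficients is a variant of the shaking method of \citet{Krylov}. The new elements are the leader--follower coupling and its stability under interaction and control.

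Section~\ref{sec:setting} presents the model. Section~\ref{sec:relaxed} defines the limiting problem and a discrete-time auxiliary problem. Section~\ref{sec:coupling} constructs and analyses the coupling, and Section~\ref{sec:rate} proves the main theorem. The Appendix contains the proofs of two lemmas of a more standard nature.

\section{Setting}\label{sec:setting}

\subsection{Notation}

\paragraph{Finite measures.}
Let $M(\R^d)$ be the space of finite positive measures with the weak topology. We write $\la f,\lambda\ra=\int f\,d\lambda$ and $|\lambda|=\la1,\lambda\ra$. Let $\Nc_N$ be the set of measures $N^{-1}\sum_{i\le q}\delta_{x_i}$, $q\ge0$. For $\lambda\in M(\R^d)$, let $\Pi_N\lambda\in\Nc_N$ be $1/N$ times a Poisson point process with intensity $N\lambda$. For $n\le m$, the \emph{$n$-thinning} of an element of $\Nc_m$ keeps each particle independently with probability $n/m$ and gives it mass $1/n$. The $n$-thinning of $\Pi_m\lambda$ has the law of $\Pi_n\lambda$.

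\paragraph{Smooth functions of the population.}
By $C_b^2$ we mean bounded, with bounded continuous Fr\'echet derivatives up to order two. Fix a separable Hilbert space $\Hb$ and $\varphi\in C_b^2(\R^d;\Hb)$, and set
\[
z(\lambda):=\frac{\la\varphi,\lambda\ra}{1+|\lambda|}.
\]
The set of actions $A$ is a compact metric space, and $a_0\in A$ is fixed. We call $f(x,\lambda,a)$ \emph{regular} if $f(x,\lambda,a)=\tilde f(x,z(\lambda),a)$, where $\tilde f$ is continuous and $\tilde f(\cdot,\cdot,a)$ is bounded in $C_b^2(\R^d\times\Hb)$ uniformly in $a$.

The normalization in $z$ matters only for large masses. Indeed, after appending the constant $1$ to $\varphi$, any $C_b^2$ function of $(x,\la\varphi,\lambda\ra,|\lambda|)$ that does not depend on $\lambda$ for large $|\lambda|$ is regular. Since $\Hb$ may be infinite-dimensional, this covers interactions through the convolution of $\lambda$ with a Gaussian kernel.

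\subsection{Rescaled branching diffusion processes}

Fix a horizon $T>0$. The drift $b$, the branching rate $\gamma$ and the volatility $\sigma$ satisfy the following assumption.

\begin{itemize}
\item[\textbf{H1}]
\begin{enumerate}[(i)]
\item The function $g:=(b,\gamma)$, with values in $\R^d\times\R$, is regular.
\item There is $\gamma_*>0$ such that $\gamma\ge\gamma_*$.
\item $\sigma=\sqrt\gamma\,\sigma_0$ for a constant matrix $\sigma_0\in\R^{d\times d'}$.
\end{enumerate}
\end{itemize}
We put $B:=\sup|g|$ and $\Sigma:=\sigma_0\sigma_0^\top$.

As in \citet{OcelloR}, particles carry Ulam--Harris--Neveu labels $i$. Each label has a Brownian motion $W^i$ and a Poisson random measure $Q^i$ on $\R_+\times\R_+\times\{0,2\}$ with intensity $ds\,dr\,\frac12(\delta_0+\delta_2)$, all independent.

\begin{definition}[Strong control]
A \emph{strong control} is a family $\beta=(\beta^i)_i$ of $A$-valued processes that are predictable for the filtration of all these noises.
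\end{definition}

Given $\beta$ and $\lambda\in\Nc_N$, the population $X^N_s=N^{-1}\sum_i\delta_{Y^i_s}$ starts from $\lambda$, where the sum is over the living particles. They move according to
\[
dY^i_s=b(Y^i_s,X^N_s,\beta^i_s)\,ds+\sigma(Y^i_s,X^N_s,\beta^i_s)\,dW^i_s .
\]
At an atom $(s,r,l)$ of $Q^i$ with $r\le N\gamma(Y^i_s,X^N_{s-},\beta^i_s)$, particle $i$ is replaced by $l$ children at its position. The rates are bounded and the coefficients are Lipschitz in the positions, so the process is uniquely constructed jump by jump.

\paragraph{Control problem.}
The costs satisfy the following assumption.
\begin{itemize}
\item[\textbf{H2}] The real functions $\psi(x,\lambda,a)$ and $\Psi(\lambda)$ are regular.
\end{itemize}
Assumptions H1--H2 are in force throughout. We set
\[
J^N(\lambda;\beta):=\E\bigg[\int_0^T\frac1N\sum_i\psi(Y^i_s,X^N_s,\beta^i_s)\,ds+\Psi(X^N_T)\bigg],
\qquad V^N(\lambda):=\inf_\beta J^N(\lambda;\beta).
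\]
The total mass is a martingale, so $|V^N(\lambda)|\le C(1+|\lambda|)$. Lemma~\ref{lem:step} below shows that $V^N$ is Borel. The value for a Poisson initial population is
\[
\bar V^N(\lambda):=\E\big[V^N(\Pi_N\lambda)\big],\qquad\lambda\in M(\R^d).
\]

\section{Relaxed formulation}\label{sec:relaxed}

\subsection{Martingale model}

For $f\in C_b^2(\R^d)$, let $Lf(x,\lambda,a):=b(x,\lambda,a)\cdot Df(x)+\frac12\gamma(x,\lambda,a)\mathrm{Tr}(\Sigma D^2f(x))$.

\begin{definition}[Relaxed control]
A \emph{relaxed control} from $\lambda\in M(\R^d)$ consists of a filtered probability space, a continuous adapted $M(\R^d)$-valued process $X$ with $X_0=\lambda$, and a predictable probability kernel $\bar\alpha_s(x,da)$, such that for every $f\in C_b^2(\R^d)$
\[
\la f,X_t\ra-\int_0^t\!\int Lf(x,X_s,a)\,\bar\alpha_s(x,da)X_s(dx)\,ds
\]
is a continuous martingale with quadratic variation $\int_0^t\!\int\gamma(x,X_s,a)f(x)^2\,\bar\alpha_s(x,da)X_s(dx)\,ds$.
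\end{definition}

Since $\gamma$ is bounded, $\sup_{s\le T}|X_s|$ has moments of all orders. The cost of a relaxed control is
\[
\E\bigg[\int_0^T\!\int\psi(x,X_s,a)\,\bar\alpha_s(x,da)X_s(dx)\,ds+\Psi(X_T)\bigg],
\]
and $V(\lambda)$ is its infimum over all relaxed controls from $\lambda$. No uniqueness is assumed for the martingale problem. The compactness method of \citet{EKNJ} gives the next lemma, which is proved in Appendix~\ref{app:compact}.

\begin{lemma}\label{lem:compact}
Let $\lambda_N\in\Nc_N$ converge to $\lambda$, and let $\beta^N$ be strong controls. Every subsequence has a further subsequence along which $X^N$ converges in law to the state of a relaxed control from $\lambda$, and $J^N(\lambda_N;\beta^N)$ converges to its cost. Moreover, $V(\lambda)\le\liminf_N\bar V^N(\lambda)$.
\end{lemma}

\subsection{Step controls}

It is convenient to work in discrete time, and to let the controller choose the coefficients freely at a price. Fix a step $\tau=T/K$, with $K$ an integer, and a penalty $\Lambda\ge1$.

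\begin{definition}[Step control]
A \emph{step control} of size $N$ is an $\Nc_N$-valued process $(Z_k)_{k\ge0}$, adapted to some filtration $(\Fc_k)$, that evolves as follows. At step $k$, each particle $x_i$ of $Z_k$ is given an $\Fc_k$-measurable action $a_i\in A$ and coefficient $\kappa_i=(b_i,\gamma_i)$, with $|\kappa_i|\le B$ and $\gamma_i\ge\gamma_*$. Given $\Fc_k$, the particles start independent critical binary branching Brownian motions with drift $b_i$, covariance $\gamma_i\Sigma$ and branching rate $N\gamma_i$. Their descendants after time $\tau$ form $Z_{k+1}$. The cost is
\[
\E\bigg[\sum_{k<K}\frac\tau N\sum_i\ell(x_i,Z_k,a_i,\kappa_i)+\Psi(Z_K)\bigg],\qquad
\ell(x,\lambda,a,\kappa):=\psi(x,\lambda,a)+\Lambda|\kappa-g(x,\lambda,a)| .
\]
\end{definition}

Let $U^{N,\tau}_\Lambda(\lambda)$ be the minimal cost from $Z_0=\lambda$. This is a finite-horizon Markov decision problem with compact control sets and continuous data. Hence an optimal Borel feedback exists, and every step control costs at least $\E[U^{N,\tau}_\Lambda(Z_0)]$. The choice $\kappa=g$ shows that $|U^{N,\tau}_\Lambda(\lambda)|\le C(1+|\lambda|)$, uniformly in $N$, $\tau$ and $\Lambda$.

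Every step control satisfies, with $C$ independent of $N$ and $\tau$,
\begin{gather}
\big|\E[\Psi(Z_{k+1})-\Psi(Z_k)\mid\Fc_k]\big|\le C\tau,\label{eq:dynkin}\\
\P\Big(\max_{k\tau\le t}|Z_k|>r\Big)\le\E\big[e^{|Z_0|}\big]\,e^{-r/(1+Bt)}.\label{eq:mass}
\end{gather}
For \eqref{eq:dynkin}, the first two derivatives of $\Psi$ in the position of one particle are $O(1/(N(1+|\lambda|)))$, and its second difference when that particle is doubled or removed is $O(1/(N(1+|\lambda|))^2)$. So the generator applied to $\Psi$ is bounded. For \eqref{eq:mass}, note that $N^2(\cosh(\theta/N)-1)\le\theta^2$ for $0\le\theta\le1$, which makes $\exp(|Z_k|/(1+Bk\tau))$ a supermartingale.

The next lemma links step controls to the other two formulations. It is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
\begin{enumerate}[(i)]
\item For $\lambda\in\Nc_N$,
\[
V^N(\lambda)=\sup_\Lambda\,\liminf_{\tau\to0}U^{N,\tau}_\Lambda(\lambda)=\sup_\Lambda\,\limsup_{\tau\to0}U^{N,\tau}_\Lambda(\lambda).
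\]
\item For $\lambda\in M(\R^d)$, with $C$ independent of $N$, $\Lambda$ and $\lambda$,
\[
\limsup_{\tau\to0}\E\big[U^{N,\tau}_\Lambda(\Pi_N\lambda)\big]\le V(\lambda)+C\Lambda(1+|\lambda|)N^{-1/2}.
\]
\item $U^{N,\tau}_\Lambda$ is $C\Lambda/N$-Lipschitz in the position of each particle.
\end{enumerate}
\end{lemma}

\section{Comparison of two population sizes}\label{sec:coupling}

This section is devoted to the following estimate.

\begin{proposition}\label{prop:compare}
Let $\eps\in(0,1/4]$ and $2\le n\le m$. Let $\xi^m$ be a random element of $\Nc_m$ and $\xi^n$ its $n$-thinning, with $\E[e^{|\xi^m|}+e^{|\xi^n|}]\le C_0$. Let $(n_0,n_1)$ be either $(n,m)$ or $(m,n)$. Then, for all $\tau\le n^{-2}$ and $\Lambda\ge1$,
\[
\E\big[U^{n_1,\tau}_\Lambda(\xi^{n_1})\big]\le\E\big[U^{n_0,\tau}_{n^5}(\xi^{n_0})\big]+Cn^{-1+\eps},
\]
where $C$ depends only on $\eps$, $C_0$, $T$ and the data. If $g$ depends on $a$ only, this also holds with $\eps=0$.
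\end{proposition}

Both expectations are bounded, so we may assume that $n$ is large. In this section, constants never depend on $n$, $m$, $\tau$ or $\Lambda$.

\subsection{Exploring a forest}

By a \emph{tree} we mean a critical binary Galton--Watson tree with independent exponential edge lengths of mean $1/m$, viewed as a continuum of points. We write $|u|$ for the height of a point $u$, and $u\succeq v$ if $u$ descends from $v$. The tree carries a tree-indexed Brownian motion $\omega$, which vanishes at the root and has covariance $\Sigma$ per unit height. The subtree above a point includes the increments of $\omega$ on it.

Recall that a tree reaches height $r$ with probability $p(r)=(1+mr/2)^{-1}$. On that event, the number $\nu_r$ of its points at height $r$ is geometric with mean $1/p(r)$. For $N\in\{n,m\}$, put
\[
\delta_N:=\frac2N-\frac2m,\qquad\text{so that}\qquad p(\delta_N)=\frac Nm .
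\]
An \emph{$N$-point} is a point with a descendant $\delta_N$ higher. In particular, every point is an $m$-point. Let $\P^N$ be the law of a tree conditioned on its root being an $N$-point. To \emph{prune} at a set of points is to mark them and delete their strict descendants.

\begin{lemma}\label{lem:tree}
Let $N\in\{n,m\}$ and $r>0$. Under $\P^N$, the following hold.
\begin{enumerate}[(i)]
\item The values of $\omega$ at the $N$-points of height $r$ are distributed as the population at time $r$ of a critical binary branching Brownian motion with rate $N$ and covariance $\Sigma$.
\item Given the tree pruned at these points, the subtrees above them are independent with law $\P^N$.
\item The tree reaches height $r$ with probability at most $2/(Nr)$. If $r\ge\delta_N$, then for integers $q\ge1$
\[
\E^N\bigg[\frac1m\sum_{|u|=r}f(\omega(u))\bigg]=\frac1N\E[f(\sigma_0W_r)],\qquad
\E^N\big[(\nu_r/m)^q\big]\le\frac{C_q}N\Big(r+\frac1m\Big)^{q-1},
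\]
where $W$ is a standard Brownian motion.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is a form of the erasure theorem of \citet{Neveu}, and we recall the computation. For smooth $0\le f\le1$ and an unconditioned tree, the function $F_r[f](x):=1-\E\prod_{|u|=r}(1-f(x+\omega(u)))$ solves $\partial_rF=\frac12\mathrm{Tr}(\Sigma D^2F)-\frac m2F^2$. The $N$-points at height $r$ are an independent thinning with probability $N/m$, and there are none unless the root is an $N$-point. Their generating function under $\P^N$ is thus given by $\frac mNF_r[\frac Nmf]$. This function starts from $f$ and solves the same equation with $N$ in place of $m$.

Without conditioning, (ii) is the branching property. The conditioning event is determined by the pruned tree: it holds if some point is marked, and otherwise nothing has been deleted. Part (iii) follows from $p(r)/p(\delta_N)=N^{-1}(1/m+r/2)^{-1}$ and the moments of the geometric law.
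\end{proof}

Attach an independent tree to each particle of $\xi^m$. The roots that are $n$-points form an $n$-thinning, which we take as $\xi^n$.

\begin{definition}[Exploration]
An \emph{$N$-exploration} starts from the roots that are $N$-points, with the positions given by $\xi^N$. In one step, each current particle $v$, with position $x(v)$, receives an action and a coefficient $\kappa(v)=(b_v,\gamma_v)$ as in a step control. It is replaced by the $N$-points $u\succeq v$ at the \emph{target height} $|v|+\gamma_v\tau$, with positions
\[
x(u)=x(v)+b_v\tau+\omega(u)-\omega(v).
\]
The choices must be measurable for the \emph{history} of the exploration, which is generated by $\xi^m$ and the forests pruned at the particles of the present and previous steps.
\end{definition}

By induction, Lemma~\ref{lem:tree}(ii) gives the following \emph{branching property}: at any step, and hence at any bounded stopping time, the subtrees above the current particles are independent with law $\P^N$, conditionally on the history. By Lemma~\ref{lem:tree}(i), an $N$-exploration is therefore a step control of size $N$.

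\subsection{The leader and the follower}

\paragraph{The leader.}
The leader is the $n_0$-exploration that uses an optimal feedback for $U^{n_0,\tau}_{n^5}$. From step $K$ on, it uses $a_0$ and $\kappa=g$. At step $k$, its set of particles is $\Vc^0_k$, its empirical measure is $Z^0_k$, and its history is $\Fc^0_k$. A particle $v\in\Vc^0_k$ has position $x(v)$, action $a(v)$ and coefficient $\kappa^0(v)$. Put $e(v):=\kappa^0(v)-g(x(v),Z^0_k,a(v))$. Since the optimal cost is bounded,
\begin{equation}\label{eq:penalty}
\E\bigg[\sum_{k<K}\frac\tau{n_0}\sum_{v\in\Vc^0_k}|e(v)|\bigg]\le Cn^{-5}.
\end{equation}

\paragraph{The follower.}
The follower is an $n_1$-exploration, with positions $y(w)$ and empirical measure $Z^1$. It makes two kinds of steps.
\begin{itemize}
\item In a \emph{solo step}, the leader does not move, and each particle $w$ uses the action $a_0$.
\item In a \emph{joint step}, the leader moves too, and $w$ uses the action $a(v)$ of the leader particle $v\preceq w$.
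\end{itemize}
In both cases the coefficient $\kappa^1(w)$ is the true one, that is, $g(y(w),Z^1,\cdot)$ evaluated at the action used.

Each follower particle carries an \emph{offset} $\theta(w)\in\R^d\times\R$, which is zero at the roots. The particles that replace $w$ inherit the \emph{updated offset}
\[
\theta(w)+\tau\kappa^1(w)\quad\text{in a solo step},\qquad
\theta(w)+\tau\big(\kappa^1(w)-\kappa^0(v)\big)\quad\text{in a joint step}.
\]
It is defined whether or not $w$ has descendants. The last coordinate of the offset is called the \emph{lead}.

The follower proceeds in stages $j=0,1,\dots$. Put
\[
c:=\frac{\gamma_*}{32B},\qquad\Delta_j:=\frac{2\cdot4^j}{cn}.
\]
Stage $j$ opens with $\lfloor\Delta_j/(4B\tau)\rfloor$ solo steps, and continues with joint steps. It \emph{ends} with the first joint step in which some updated offset differs by more than $2c\Delta_j$ from the offset that its lineage had after these solo steps.

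Suppose that, before stage $j$, the offsets have norm at most $\Delta_j/4$ and the leads are nonnegative. After the solo steps, the norms are at most $\Delta_j/2$ and the leads are at least $\gamma_*\Delta_j/(8B)=4c\Delta_j$. The joint steps change an offset by at most $2c\Delta_j+2B\tau\le3c\Delta_j$ in total. By induction, all offsets and updated offsets in the joint steps of stage $j$ satisfy
\begin{equation}\label{eq:offset}
|\theta|\le\Delta_j,\qquad\text{lead}\ge c\Delta_j\ge2/n>\delta_n .
\end{equation}

The \emph{$j$-follower} obeys these rules until stage $j$ ends. Afterwards it makes only joint steps, with $\kappa^1(w)=\kappa^0(v)$, so that its offsets no longer change. Thus $|\theta|\le\Delta_j$ at all times. For the $j$-follower, we denote by $\Vc^1_k$, $Z^1_k$ and $\Fc^1_k$ the particles, the empirical measure and the history just before the joint step in which the leader goes from $k$ to $k+1$. Finally, let
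\[
L_j:=\lceil2\Delta_j/(\gamma_*\tau)\rceil .
\]

\begin{lemma}\label{lem:order}
The $j$-follower is a well-defined exploration, and the following hold for every $k\ge0$.
\begin{enumerate}[(i)]
\item Each $w\in\Vc^1_k$ descends from some $v\in\Vc^0_k$, and
\[
\theta(w)=\big(y(w)-x(v)-\omega(w)+\omega(v),\ |w|-|v|\big).
\]
\item If $v\in\Vc^0_k$, $u\succeq v$ and $|u|\ge|v|+2\Delta_j$, then $u$ descends from some $w\in\Vc^1_k$.
\item $\Fc^0_k\subseteq\Fc^1_k\subseteq\Fc^0_{k+L_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) and the first inclusion in (iii) by induction on $k$. They show that the next joint step is defined and uses only the follower's history.

After the first solo steps, all follower particles are above height $\delta_n$. Their roots are therefore $n_0$-points, and the follower's pruned forest determines which roots are $n_0$-points. This settles $k=0$.

Now let $v\in\Vc^0_k$ have target height $r$. By \eqref{eq:offset}, the target heights of all follower particles above $v$ exceed $r+\delta_n$. Hence the ancestor at height $r$ of any new follower particle above $v$ is an $n_0$-point, and belongs to $\Vc^0_{k+1}$. The formula for $\theta$ follows from the update rule, and (i) is preserved by solo steps. Moreover, the subtree above $v$ is contained, up to height $r+\delta_n$, in the follower's new pruned forest. That forest thus determines $\Vc^0_{k+1}$ and, by (i), it contains the leader's pruned forest. This completes the induction.

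For (ii), every target height assigned so far by the follower on the ancestral line of $u$ is at most $|v|+\Delta_j\le|u|-\delta_n$. The root of $u$ and its ancestors at those heights are $n_1$-points, so this line has never been discarded.

Finally, in $L_j$ steps every leader lineage rises by at least $2\Delta_j$. So $\Fc^0_{k+L_j}$ determines the forest cut at height $2\Delta_j$ above the points of $\Vc^0_k$. The follower's construction up to step $k$ inspects nothing more than $\Delta_j+\delta_n$ above these points. This gives the second inclusion.
\end{proof}

\subsection{The effect of the lead}

In this subsection we consider the $j$-follower, with $\Delta:=\Delta_j\le1$ and $L:=L_j$. Note that $1/n_0$, $1/n_1$ and $\delta_n$ are at most $\Delta$. For $v\in\Vc^0_k$ and an $\Fc^1_k$-measurable function $F$ on $\Vc^1_k$, define
\begin{equation}\label{eq:Qv}
\Q_v[F]:=\E\bigg[\frac{n_0}{n_1}\sum_{w\in\Vc^1_k,\ w\succeq v}F(w)\ \bigg|\ \Fc^0_k\bigg].
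\end{equation}

\begin{lemma}\label{lem:one}
We have $\Q_v[1]=1$. If $f$ is regular and $F(w)=f(y(w),Z^1_k,a(v))-f(x(v),Z^0_k,a(v))$, then for integers $p\ge2$
\[
|\Q_v[F]|\le C\Delta,\qquad\Q_v[|F|^p]\le C_p\Delta^{p/2}.
\]
Moreover, $|\E[\Psi(Z^1_k)\mid\Fc^0_k]-\Psi(Z^0_k)|\le C\Delta$.
\end{lemma}

\begin{proof}
We work conditionally on $\Fc^0_k$, denote the conditional probability by $\P$, and drop the index $k$. Call a random vector \emph{small} if its mean is $O(\Delta)$ and each of its $L^p$ norms is $O(\sqrt\Delta)$. Conditional expectations of small vectors are small. The idea is to express the follower's state as a conditional expectation of a quantity that does not involve the follower.

\emph{Step 1: a size-biased law.}
Let $\Uc_v$ be the set of descendants of $v$ at height $|v|+2\Delta$. By Lemma~\ref{lem:tree}(iii),
\[
\Q[F]:=\E\bigg[\frac{n_0}m\sum_{u\in\Uc_v}F(u)\bigg]
\]
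is a probability on forests with a distinguished point $u$. Let $w\in\Vc^1$ be the ancestor of $u$ given by Lemma~\ref{lem:order}(ii). Then $|u|-|w|\in[\Delta,2\Delta]$. By the follower's branching property and Lemma~\ref{lem:tree}(iii), $\Q$ agrees with $\Q_v$ on $\Fc^1$-measurable functions of $w$. In particular, $\Q_v[1]=1$.

Under $\Q$ and given $(\Fc^1,w)$, the subtrees above the follower particles are still independent. The one above $w$ is biased by its number of points at height $|u|$, the others have law $\P^{n_1}$, and $\omega(u)-\omega(w)$ is centred. Hence
\[
\omega(w)-\omega(v)=\Q[\omega(u)-\omega(v)\mid\Fc^1,w].
\]
Under $\Q$, the vector $\omega(u)-\omega(v)$ is centred Gaussian with covariance $2\Delta\Sigma$. By Lemma~\ref{lem:order}(i) and $|\theta|\le\Delta$, the difference $y(w)-x(v)$ is small under $\Q$.

\emph{Step 2: linear statistics.}
Put $\hat\varphi:=(\varphi,1)$ and $\rho:=1+|Z^0|$, and set
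\[
G:=\sum_{v'\in\Vc^0}G_{v'},\qquad G_{v'}:=\frac1m\sum_{u'\in\Uc_{v'}}\hat\varphi\big(x(v')+\omega(u')-\omega(v')\big).
\]
Under $\P$, the $G_{v'}$ are independent, and Lemma~\ref{lem:tree}(iii) gives
\[
\E[G_{v'}]=\frac{\hat\varphi(x(v'))+O(\Delta)}{n_0},\qquad\E[|G_{v'}|^p]\le\frac{C_p\Delta^{p-1}}{n_0}.
\]
Under $\Q$, the joint law of the $G_{v'}$ with $v'\ne v$ is unchanged, and $\Q[|G_v|^p]\le C_p\Delta^p$. Rosenthal's inequality states that
$\E|\sum\eta_i|^p\le C_p(\sum\E|\eta_i|^2)^{p/2}+C_p\sum\E|\eta_i|^p$
for independent centred vectors $\eta_i$ in a Hilbert space \citep{Pinelis}. Since there are at most $n_0\rho$ terms, $(G-\la\hat\varphi,Z^0\ra)/\rho$ is small under both $\P$ and $\Q$.

Next, decompose $G$ according to the ancestors in $\Vc^1$. The follower's branching property and Lemma~\ref{lem:order}(i)--(ii) give
\[
\E[G\mid\Fc^1]=\la\hat\varphi,Z^1\ra+O(\Delta|Z^1|),
\]
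with no error in the last coordinate. Also, $\Q[G\mid\Fc^1,w]=\E[G\mid\Fc^1]+O(\Delta)$. Indeed, only the contribution of the subtree above $w$ changes, and its expected norm is $O(\Delta)$ under both laws, by Lemma~\ref{lem:tree}(iii) with $q=1,2$.

The last coordinate now shows that $(|Z^1|-|Z^0|)/\rho$ is small. Thus $|Z^1|/\rho$ is bounded in every $L^p$, and it follows that
\[
(\eta,\eta'):=\la\hat\varphi,Z^1-Z^0\ra/\rho\ \in\Hb\times\R
\]
is small under both $\P$ and $\Q$.

\emph{Step 3: Taylor expansion.}
We have the identity $z(Z^1)-z(Z^0)=\eta-\eta'z(Z^1)$. Since $z$ is bounded, substituting it into itself gives
\[
z(Z^1)-z(Z^0)=\eta-\eta'z(Z^0)+O(|\eta|^2+|\eta'|^2).
\]
So $z(Z^1)-z(Z^0)$ is small under both laws. A first-order expansion of $\tilde f$ at $(x(v),z(Z^0))$, with quadratic remainder, proves the claims on $F$. The same expansion under $\P$ proves the claim on $\Psi$.
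\end{proof}

We now add up these differences along a lineage. For $w\in\Vc^1_k$ with leader ancestor $v$, let
\[
\zeta_k(w):=g(y(w),Z^1_k,a(v))-g(x(v),Z^0_k,a(v)).
\]
In a joint step that belongs to a stage, the offset changes by $\tau(\zeta_k(w)-e(v))$. For an integer interval $I=[k',k'')$ and $w\in\Vc^1_{k''}$, with ancestors $w_k\in\Vc^1_k$, put
\[
S_I(w):=\tau\sum_{k\in I}\zeta_k(w_k),\qquad|I|:=\tau(k''-k').
\]

\begin{lemma}\label{lem:sum}
For $|I|\le T$ and integers $p\ge2$,
\[
\E\bigg[\frac1{n_1}\sum_{w\in\Vc^1_{k''}}|S_I(w)|^p\ \bigg|\ \Fc^0_{k'}\bigg]
\le C_p\,|Z^0_{k'}|\,\min\big(|I|\sqrt\Delta,\ \Delta\sqrt{|I|}\big)^p .
\]
\end{lemma}

\begin{proof}
We may assume that $\Vc^0_{k'}\neq\emptyset$. Let $l:=k''+L$. For $k\le k''$, $v\in\Vc^0_k$ and $w\in\Vc^1_k$, we have
\begin{equation}\label{eq:count}
\E\big[\#\{u\in\Vc^0_l:u\succeq v\}\mid\Fc^0_k\big]=1,\qquad
\E\big[\#\{u\in\Vc^0_l:u\succeq w\}\mid\Fc^1_k\big]=\frac{n_0}{n_1}.
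\end{equation}
The first identity is criticality. For the second, count the descendants of $w$ at a sufficiently large deterministic height, and divide by $m$. By the two branching properties, this quantity has conditional expectation $1/n_1$ given $\Fc^1_k$, and $n_0^{-1}\#\{u\in\Vc^0_l:u\succeq w\}$ given $\Fc^0_l$. It remains to use $\Fc^1_k\subseteq\Fc^0_l$.

Consider the probability
\[
\Q[F]:=\frac1{\#\Vc^0_{k'}}\,\E\bigg[\sum_{u\in\Vc^0_l}F(u)\ \bigg|\ \Fc^0_{k'}\bigg].
\]
Let $v_k\in\Vc^0_k$ for $k\le l$, and $w_k\in\Vc^1_k$ for $k\le k''$, be the ancestors of the distinguished point $u$. The latter exist by Lemma~\ref{lem:order}(ii). By \eqref{eq:count}, the quantity to be bounded is $|Z^0_{k'}|\,\Q[|S_I(w_{k''})|^p]$.

Let $\Gc_k$ be generated by $\Fc^0_k$ and $v_k$, and write $\zeta_k=\zeta_k(w_k)$. For $k\in I$ and $F$ as in \eqref{eq:Qv}, the identities \eqref{eq:count} also give $\Q[F(w_k)\mid\Gc_k]=\Q_{v_k}[F]$. Lemma~\ref{lem:one} then yields
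\[
|\Q[\zeta_k\mid\Gc_k]|\le C\Delta,\qquad\|\zeta_k\|_{L^p(\Q)}\le C_p\sqrt\Delta .
\]
The triangle inequality gives the bound $|I|\sqrt\Delta$. As $L\tau\le C\Delta$, it implies the other bound when $|I|\le L\tau$.

Suppose that $|I|>L\tau$. By Lemma~\ref{lem:order}(iii), $\zeta_k$ is $\Gc_{k+L}$-measurable. On each residue class modulo $L$, the variables $\zeta_k-\Q[\zeta_k\mid\Gc_k]$ are therefore martingale differences, and there are at most $2|I|/(L\tau)$ of them. By Burkholder's inequality,
\[
\|S_I\|_{L^p(\Q)}\le C\Delta|I|+C_pL\tau\sqrt{\frac{\Delta|I|}{L\tau}}\le C_p\Delta\sqrt{|I|}.\qedhere
\]
\end{proof}

The lead must be kept on every lineage, and their number is unbounded as $m\to\infty$. We use the fact that only about $1/r$ particles have descendants a time $r$ later. Call an integer interval \emph{dyadic} if it has the form $[i2^l,(i+1)2^l)$.

\begin{lemma}\label{lem:chain}
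Let $I_0=[k_1,k_2)$ with $|I_0|\le T$. Let $\vartheta(r)=\vartheta_0r^\alpha$ with $\vartheta_0>0$ and $\alpha\in[1/4,1]$. Conditionally on $\Fc^0_{k_1}$, outside an event of probability at most
\begin{equation}\label{eq:chain}
C_p\,|Z^0_{k_1}|\sum_{I\subseteq I_0\text{ dyadic}}\frac1{|I|}
\bigg(\frac{\min(|I|\sqrt\Delta,\Delta\sqrt{|I|})}{\vartheta(|I|)}\bigg)^p,
\end{equation}
we have $|S_I(w)|\le C\vartheta(|I|)+2B\tau$ for all $I=[k',k'')\subseteq I_0$ and all $w\in\Vc^1_{k''}$.
\end{lemma}

\begin{proof}
Call a dyadic interval $D=[l',l'')$ \emph{bad} if some $w\in\Vc^1_{l''}$ satisfies $|S_D(w)|>\vartheta(|D|)$ and has a descendant $\gamma_*|D|$ higher. Given $\Fc^1_{l''}$, each particle has such a descendant with probability at most $2/(n_1\gamma_*|D|)$. By Markov's inequality, Lemma~\ref{lem:sum} and the martingale property of $|Z^0|$, the expression \eqref{eq:chain} bounds the probability that some dyadic subinterval of $I_0$ is bad.

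Suppose that none is bad, and fix $I$ and $w$. Consider the maximal dyadic intervals $D=[l',l'')\subseteq I$ such that $l''+(l''-l')\le k''$. They partition $[k',k''-1)$. There are at most three of each length. Indeed, the parent of $D$ either contains $k'-1$, which leaves one choice, or violates the displayed constraint, which leaves two. For each such $D$, the ancestor $w_{l''}$ has the descendant $w$ at least $\gamma_*|D|$ higher, so $|S_D(w_{l''})|\le\vartheta(|D|)$. We sum the geometric series, and bound the last step by $2B\tau$.
\end{proof}

\subsection{The number of stages}

Let $j_*:=\lfloor\eps\log_4n\rfloor$, so that $\Delta_{j_*}\le Cn^{-1+\eps}\le Cn^{-3/4}$. If $g$ depends on $a$ only, take $j_*:=0$ instead. We say that the coupling \emph{fails} if stage $j_*$ ends in a joint step $k<K$.

\begin{lemma}\label{lem:fail}
The coupling fails with probability at most $Cn^{-2}$.
\end{lemma}

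\begin{proof}
\emph{Step 1: three likely events.}
Consider the $j_*$-follower. Let $\Xi$ be the sum of $\tau|e(v)|$ over all $k<K$ and all $v\in\Vc^0_k$ that have a descendant in $\Vc^1_k$. Since $\Q_v[1]=1$, a particle $v$ has such a descendant with conditional probability at most $\min(1,n_1/n_0)=n/n_0$. By \eqref{eq:penalty}, $\E[\Xi]\le Cn^{-4}$. With probability at least $1-Cn^{-2}$, we therefore have
\begin{equation}\label{eq:good1}
\Xi\le n^{-2}.
\end{equation}
If $g$ depends on $a$ only, then $\zeta=0$, and \eqref{eq:good1} prevents stage $0$ from ending before step $K$. This proves the lemma in that case.

In the general case, \eqref{eq:mass} shows that, with probability at least $1-Cn^{-2}$,
\begin{equation}\label{eq:good2}
\max_{k\le K}|Z^0_k|\le(\log n)^2 .
\end{equation}
Next, apply Lemma~\ref{lem:chain} on $[0,K)$, with $p=24$ and $\vartheta(r)=n^{-1/4}r^{7/8}$. Using the first term of the minimum, each summand in \eqref{eq:chain} is at most $C|I|^2n^{-3}$, so the sum is at most $Cn^{-3}$. Recall that $L_j\tau\le C\Delta_j$, $\Delta_j\ge1/n$ and $\tau\le n^{-2}$. With probability at least $1-Cn^{-3}$, we get
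\begin{equation}\label{eq:good3}
|S_I(w)|\le Cn^{-1/8}\Delta_j\qquad\text{for all $j\le j_*$, all $I\subseteq[0,K)$ with $|I|\le L_j\tau$, and all $w$.}
\end{equation}

\emph{Step 2: short stages are unlikely.}
Put $s:=2T/j_*$, which is of order $1/\log n$. For $j\le j_*$, let $k_0$ be the first joint step of stage $j$, if this stage is reached, and let $k_1:=k_0+L_j$. Let $E_j$ be the event that
\begin{itemize}
\item stage $j$ ends in a joint step $k$ with $k_1<k\le k_0+s/\tau$;
\item $|Z^0_{k_1}|\le(\log n)^2$;
\item some $w\in\Vc^1_k$ satisfies $|S_{[k_1,k)}(w)|\ge c\Delta_j$.
\end{itemize}
This event is determined by the end of stage $j$, so we may estimate its probability for the $j$-follower. Fix a possible value of $k_0$. By Lemma~\ref{lem:order}(iii), the event that $k_0$ takes this value belongs to $\Fc^0_{k_1}$, and so do its intersections with $E_0,\dots,E_{j-1}$.

Apply Lemma~\ref{lem:chain} on $[k_1,k_1+\lfloor s/\tau\rfloor)$, with $p=24$ and $\vartheta(r)=\Delta_jr^{1/4}$. Using the second term of the minimum, each summand in \eqref{eq:chain} is at most $|I|^5$, so the sum is at most $Cs^5$. For large $n$, we have $C\Delta_js^{1/4}+2B\tau<c\Delta_j$, and hence
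\[
\P\big(E_j\mid\sigma(E_0,\dots,E_{j-1})\big)\le C(\log n)^2s^5\le\frac1{\log n}.
\]
The probability that at least $j_*/2$ of the events $E_j$ occur is then at most $2^{j_*+1}(\log n)^{-j_*/2}$. This is smaller than $n^{-2}$ for large $n$.

\emph{Step 3: conclusion.}
Suppose that \eqref{eq:good1}--\eqref{eq:good3} hold and that the coupling fails. The joint steps of the $j_*+1$ stages last at most $T$ in total. So, in at least $j_*/2$ stages, they last at most $s$. Let $j$ be one of these stages, and let it end in step $k$. By the rule that ends a stage, some $w\in\Vc^1_k$ satisfies
\[
|S_{[k_0,k)}(w)|\ge2c\Delta_j-2B\tau-\Xi\ge\tfrac32c\Delta_j .
\]
For large $n$, \eqref{eq:good3} forces $k>k_1$ and $|S_{[k_1,k)}(w)|\ge c\Delta_j$. Thus $E_j$ occurs, and Step 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Consider the $j_*$-follower, and write $\Delta=\Delta_{j_*}$. Apply Lemma~\ref{lem:one} to $\psi$ at each step $k<K$, summing over $v\in\Vc^0_k$, and to $\Psi$ at step $K$. Since the leader's penalty is nonnegative,
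\begin{equation}\label{eq:cost}
\E\bigg[\sum_{k<K}\frac\tau{n_1}\sum_{w\in\Vc^1_k}\psi(y(w),Z^1_k,a(v))+\Psi(Z^1_K)\bigg]
\le\E\big[U^{n_0,\tau}_{n^5}(\xi^{n_0})\big]+C\Delta .
\end{equation}

The follower reaches $Z^1_K$ after $K'$ of its own steps, where $K'$ is a stopping time with $K\le K'\le K+C\Delta/\tau$. Stop it instead after $K$ of its own steps, and charge $\psi$ in the solo steps as well. The running cost changes in at most $C\Delta/\tau$ steps, hence by $O(\Delta)$ in expectation, by \eqref{eq:mass}. The expected terminal cost changes by $O(\Delta)$, by \eqref{eq:dynkin} and optional stopping.

Finally, if stage $j_*$ ends, let the follower continue with solo steps only. This changes its first $K$ steps only if the coupling fails. By Lemma~\ref{lem:fail}, \eqref{eq:mass} and the Cauchy--Schwarz inequality, the expected cost changes by $O(1/n)$.

We have obtained a step control of size $n_1$ from $\xi^{n_1}$ that always uses the true coefficients. It pays no penalty, whatever $\Lambda$ is, and its cost is bounded by the right-hand side of \eqref{eq:cost} with a larger $C$.
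\end{proof}

\section{Rate of convergence}\label{sec:rate}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions H1--H2 hold. For all $\eps>0$ and $R>0$, there is a constant $C$, depending also on $T$ and the data, such that the following hold for every $N\ge1$.
\begin{enumerate}[(i)]
\item For $\lambda\in M(\R^d)$ with $|\lambda|\le R$,
\[
|\bar V^N(\lambda)-V(\lambda)|\le CN^{-1+\eps}.
\]
If $b$ and $\gamma$ depend on the action only, the right-hand side can be replaced by $C/N$.
\item For $\lambda\in\Nc_N$ with $|\lambda|\le R$,
\[
|V^N(\lambda)-V(\lambda)|\le CN^{-1/3+\eps}.
\]
\end{enumerate}
Moreover, $V$ is continuous and an optimal relaxed control exists from every $\lambda$. If $\lambda_N\in\Nc_N$ converges to $\lambda$ and $J^N(\lambda_N;\beta^N)-V^N(\lambda_N)\to0$, then the laws of the controlled populations are tight, and each limit point is the law of the state of an optimal relaxed control from $\lambda$.
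\end{theorem}

\begin{proof}
We may assume that $\eps\le1/4$ and that $N$ is large.

\emph{Step 1.}
In Proposition~\ref{prop:compare}, let $\tau\to0$ and then $\Lambda\to\infty$. Lemma~\ref{lem:step}(i), Fatou's lemma and monotone convergence give
\begin{equation}\label{eq:two}
\E[V^{n_1}(\xi^{n_1})]\le\limsup_{\tau\to0}\E\big[U^{n_0,\tau}_{n^5}(\xi^{n_0})\big]+Cn^{-1+\eps}
\le\E[V^{n_0}(\xi^{n_0})]+Cn^{-1+\eps}.
\end{equation}

\emph{Step 2.}
Take $n=N$ and $\xi^m=\Pi_m\lambda$, for which $C_0=2e^{2R}$ is suitable. Let first the larger population lead. The first inequality in \eqref{eq:two} and Lemma~\ref{lem:step}(ii) give
\[
\bar V^N(\lambda)\le V(\lambda)+CN^5m^{-1/2}+CN^{-1+\eps},
\]
and we let $m\to\infty$. Let now the smaller population lead. Lemma~\ref{lem:compact} and \eqref{eq:two} give
\begin{equation}\label{eq:lower}
V(\lambda)\le\liminf_{m\to\infty}\bar V^m(\lambda)
\le\E\Big[\limsup_{\tau\to0}U^{N,\tau}_{N^5}(\Pi_N\lambda)\Big]+CN^{-1+\eps}
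\le\bar V^N(\lambda)+CN^{-1+\eps}.
\end{equation}
This proves (i). When $g$ depends on $a$ only, the same argument applies with $\eps=0$.

\emph{Step 3.}
For (ii), take $m=N$, $\xi^m=\lambda$ and $n=\lfloor N^{1/3}\rfloor$. Using \eqref{eq:two} in both directions, we get $|V^N(\lambda)-\E[V^n(\xi^n)]|\le Cn^{-1+\eps}$. Each of the at most $RN$ particles of $\lambda$ contributes a Bernoulli number of points to $\xi^n$, and a Poisson number to $\Pi_n\lambda$, both with mean $n/N$. Couple these numbers, independently over the particles, so that their expected absolute difference is $O(n^2/N^2)$. Since $V^n$ has linear growth uniformly in $n$, we obtain $|\E[V^n(\xi^n)]-\bar V^n(\lambda)|\le Cn^2/N$. Together with (i), this proves (ii).

\emph{Step 4.}
By Lemma~\ref{lem:step}(iii), the expectation in \eqref{eq:lower} is a continuous function of $\lambda$. By (i) and \eqref{eq:lower}, it converges to $V$ uniformly over bounded masses. So $V$ is continuous, and (ii) gives $V^N(\lambda_N)\to V(\lambda)$ whenever $\lambda_N\to\lambda$. The remaining claims follow from Lemma~\ref{lem:compact}.
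\end{proof}

\begin{remark}[The exponent is optimal]
Take $b=0$, $\gamma=1$, $\psi=0$ and $\Psi(\lambda)=e^{-|\lambda|}$, which is regular with $\varphi=1$. The generating function of the critical birth and death process gives
\[
\bar V^N(\lambda)=\exp\bigg(-\frac{|\lambda|\,\theta_N}{1+T\theta_N/2}\bigg),\qquad
\theta_N=N(1-e^{-1/N})=1-\frac1{2N}+O(N^{-2}).
\]
For $\lambda\ne0$, the difference $\bar V^N(\lambda)-V(\lambda)$ is therefore exactly of order $1/N$.
\end{remark}

\section{Conclusion}

For smooth data, and when motion and reproduction share a clock, the relaxed superprocess problem approximates the particle problem almost as accurately as in the simplest model without control or interaction. The reason is that optimal actions can be transferred from one population size to another with a short delay, and the error caused by this delay is nearly centred.

We have not removed the loss $N^\eps$ for interacting dynamics, nor determined the best rate for deterministic initial populations. Non-critical and non-binary reproduction are not covered. The main open case is a volatility controlled separately from the branching rate. There, a delayed action multiplies different Brownian increments, and the positions of the two populations no longer stay close under our coupling.

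\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:compact}}\label{app:compact}

The mass $|X^N|$ is a martingale with bracket at most $B\int_0^\cdot|X^N_s|\,ds$, so $\E[\sup_{s\le T}|X^N_s|^2]$ is bounded. For $f\in C_b^2(\R^d)$, the drift and the bracket of $\la f,X^N\ra$ have densities bounded by $C|X^N|$, and its jumps are $O(1/N)$. By the Aldous--Rebolledo criterion, these processes are tight, with continuous limits.

Let $0\le f_r\le1$ be smooth, equal to $0$ on $\{|x|\le r\}$ and to $1$ on $\{|x|\ge2r\}$, with $|Lf_r|\le C/r$ for $r\ge1$. Then $\la f_r,X^N_s\ra+Cr^{-1}(T-s)|X^N_s|$ is a nonnegative supermartingale. Its initial value tends to $0$ as $r\to\infty$, uniformly in $N$. The maximal inequality gives compact containment, and $(X^N)$ is tight with continuous limits \citep[Theorem II.4.1]{Perkins}.

As $A$ is compact, the measures $\alpha^N(ds,dx,da):=N^{-1}\sum_i\delta_{(Y^i_s,\beta^i_s)}(dx,da)\,ds$ are tight as well. Let $(X,\alpha)$ be a joint limit point. The $(s,x)$-marginal of $\alpha$ is $ds\,X_s(dx)$. For $F\in C_b^3(\R)$, It\^o's and Taylor's formulas show that
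\[
F(\la f,X^N_t\ra)-\int_{s\le t}\Big[F'(\la f,X^N_s\ra)Lf+\tfrac12F''(\la f,X^N_s\ra)\gamma f^2\Big](x,X^N_s,a)\,\alpha^N(ds,dx,da)
\]
is a martingale up to an error $O(N^{-1})\int_0^T|X^N_s|\,ds$. This functional and the cost are continuous at pairs with a continuous state, and they are uniformly integrable. So the costs converge, and the limiting expression is a martingale for the filtration generated by $X$ and the restrictions of $\alpha$ to $[0,t]$. Disintegrating $\P(d\omega)\alpha(ds,dx,da)$ over the product of the predictable and Borel $\sigma$-fields gives $\bar\alpha$, and hence a relaxed control.

It follows that $V(\lambda)\le\liminf_NV^N(\lambda_N)$. Since $\Pi_N\lambda\to\lambda$ in probability, with uniformly integrable masses, Fatou's lemma gives the last claim.\qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\emph{Step 1: regularity.}
Fix $N$ and $\Lambda$. For grid times $t\le T$, possibly negative, let $U^\tau(t,\lambda)$ be the value of the step problem with horizon $T-t$. We work on $t\in[-1,T]$, interpolating linearly in time.

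Translate one particle and all its descendants by a vector $h$, keeping the same actions and coefficients. If this family has mass $r$ at some step, the statistic $z$ changes by at most $C|h|r/(1+|Z_k|)$. The running cost per unit time and the terminal cost thus change by at most $C\Lambda|h|r$. The expected mass of the family is $1/N$, which proves (iii). Shortening a control, or extending it with $\kappa=g$, and using \eqref{eq:dynkin}, we also see that $U^\tau$ is $C(1+|\lambda|)$-Lipschitz in $t$.

Any sequence $\tau\to0$ has therefore a subsequence along which $U^\tau$ converges locally uniformly, for each number of particles, to a function $U$ with the same bounds. We have $U(T,\cdot)=\Psi$. Fix $(a_i,\kappa_i)$ for each initial particle, and let its descendants keep these choices. Denote the resulting continuous-time population by $Z$, and its running cost by $\la\ell,Z\ra$. Passing to the limit in Bellman's inequality gives
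\begin{equation}\label{eq:bellman}
U(t,\lambda)\le\E\bigg[\int_0^r\la\ell,Z_s\ra\,ds+U(t+r,Z_r)\bigg],\qquad t+r\le T .
\end{equation}

\emph{Step 2: a smooth subsolution.}
For $\lambda=N^{-1}\sum_i\delta_{x_i}$, define
\begin{align*}
\mathcal A^\kappa U&:=\sum_i\Big(b_i\cdot D_{x_i}U+\tfrac12\gamma_i\mathrm{Tr}(\Sigma D^2_{x_i}U)\Big),\\
\mathcal B^\kappa U&:=\sum_i\frac{N\gamma_i}2\Big(U(\lambda+\tfrac1N\delta_{x_i})-2U(\lambda)+U(\lambda-\tfrac1N\delta_{x_i})\Big).
\end{align*}
Let $P_r$ be the semigroup of $\mathcal A^\kappa$. Conditioning on the first branching event in \eqref{eq:bellman}, we get
\[
\frac{P_rU(t+r,\cdot)-U(t,\cdot)}r+\mathcal B^\kappa U(t,\cdot)+\la\ell,\cdot\,\ra\ge-o(1)\qquad\text{as }r\to0,
\]
uniformly in time and in the positions of a fixed number of particles.

Let $U^\eta$ be obtained by mollifying $U$ at scale $\eta$ in each position, and backwards in time. Then $|U^\eta-U|\le C\Lambda\eta(1+|\lambda|)$. Since the $\kappa_i$ are constants, mollification commutes with $P_r$. By the Lipschitz bounds, it commutes with the other two terms up to $C_{N,\Lambda}\eta(1+|\lambda|)^2$. Letting $r\to0$, we obtain on $[0,T)\times\Nc_N$, for every choice of the $(a_i,\kappa_i)$,
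\begin{equation}\label{eq:sub}
(\partial_t+\mathcal A^\kappa+\mathcal B^\kappa)U^\eta+\frac1N\sum_i\ell(x_i,\lambda,a_i,\kappa_i)\ge-C_{N,\Lambda}\,\eta\,(1+|\lambda|)^2 .
\end{equation}
Apply It\^o's formula to $U^\eta$ along any strong control, use \eqref{eq:sub} with $\kappa=g$, and let $\eta\to0$. This gives $U(0,\cdot)\le V^N$. Since the sequence was arbitrary, $\limsup_\tau U^{N,\tau}_\Lambda\le V^N$.

\emph{Step 3: end of the proof of (i).}
Fix $\lambda\in\Nc_N$. Realize an optimal step control with the noises $(W^i,Q^i)$, by using the coefficients $\kappa$ in the particle equations. Its actions, completed by $a_0$ for the other labels, define a strong control $\beta$. As in \eqref{eq:penalty}, and since the state changes little during one step, this system satisfies
\[
\E\int_0^T\sum_i\big|\kappa^i_s-g(x^i_s,Z_s,\beta^i_s)\big|\,ds\le C_{N,\lambda}\,\epsilon,\qquad\epsilon:=\Lambda^{-1}+\sqrt\tau .
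\]
Run the true system with the control $\beta$ and the same noises. Stop both when one of them has more than $q$ particles, or when an atom of some $Q^i$ causes a branching event in only one of them. Until then they have the same labels. Since $b$ and $\sqrt\gamma$ are bounded and Lipschitz, Gronwall's lemma bounds the expected supremum of the squared distance between their positions by $C_{N,\lambda,q}\,\epsilon$. The probability of the second way of stopping is the expected integral of the difference of the rates, hence at most $C_{N,\lambda,q}\sqrt\epsilon$. The probability of the first way tends to $0$ as $q\to\infty$, uniformly in $\epsilon$. The costs without penalty are bounded in $L^2$, so $J^N(\lambda;\beta)\le U^{N,\tau}_\Lambda(\lambda)+o(1)$ as $\epsilon\to0$. Thus $V^N\le\sup_\Lambda\liminf_\tau U^{N,\tau}_\Lambda$, and (i) is proved.

\emph{Step 4: Poissonization.}
For $\mu\in M(\R^d)$, write $\Pi=\Pi_N\mu$ and set
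\[
\hat U(t,\mu):=\E[U^\eta(t,\Pi)]=e^{-N|\mu|}\sum_{q\ge0}\frac{N^q}{q!}\la U^\eta_q(t,\cdot),\mu^{\otimes q}\ra,
\]
where $U^\eta_q$ is the restriction of $U^\eta$ to $q$ particles. Omitting $t$, its derivatives in the direction $\delta_x$ are
\begin{align*}
\hat U'(\mu;x)&=N\,\E\big[U^\eta(\Pi+\tfrac1N\delta_x)-U^\eta(\Pi)\big],\\
\hat U''(\mu;x)&=N^2\,\E\big[U^\eta(\Pi+\tfrac2N\delta_x)-2U^\eta(\Pi+\tfrac1N\delta_x)+U^\eta(\Pi)\big].
\end{align*}
Along a relaxed control, $\hat U(t,X_t)$ is a local martingale plus a drift. With $\mu=X_t$, the density of the drift is
\begin{equation}\label{eq:drift}
\partial_t\hat U+\int\big(L\hat U'+\tfrac12\gamma\hat U''\big)(x,\mu,a)\,\bar\alpha_t(x,da)\,\mu(dx).
\end{equation}
For a term of the series in which $U^\eta_q$ is a sum of products, this is It\^o's formula. A general term follows by bounded, locally uniform approximation of $U^\eta_q$ and its derivatives. These have bounds that are polynomial in $q$, so the series and its derivatives converge uniformly over bounded masses.

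Mecke's formula states that $N\int\E[f(x,\Pi+\frac1N\delta_x)]\,\mu(dx)=\E[\sum_if(x_i,\Pi)]$, where the $x_i$ are the particles of $\Pi$. It shows that \eqref{eq:drift} equals
\[
\E\big[(\partial_t+\mathcal A^\kappa+\mathcal B^\kappa)U^\eta(t,\Pi)\big],
\]
where the $a_i$ are drawn independently from $\bar\alpha_t(x_i,\cdot)$ and $\kappa_i=g(x_i,\mu,a_i)$. For this choice,
\[
\ell(x_i,\Pi,a_i,\kappa_i)\le\psi(x_i,\mu,a_i)+C\Lambda|z(\Pi)-z(\mu)|,\qquad\E\big[|z(\Pi)-z(\mu)|^2\big]\le C/N .
\]
By \eqref{eq:sub}, the density \eqref{eq:drift} is therefore at least
\[
-\int\psi(x,\mu,a)\,\bar\alpha_t(x,da)\mu(dx)-C\Lambda(1+|\mu|)N^{-1/2}-C_{N,\Lambda}\,\eta\,(1+|\mu|)^2 .
\]
Also, $\hat U(T,\mu)\le\Psi(\mu)+CN^{-1/2}+C\Lambda\eta(1+|\mu|)$. We localize, take expectations, let $\eta\to0$, and minimize over relaxed controls from $\lambda$. This gives
\[
\E[U(0,\Pi_N\lambda)]\le V(\lambda)+C\Lambda(1+|\lambda|)N^{-1/2}.
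\]
Since the sequence in Step 1 was arbitrary, dominated convergence proves (ii).\qed

\end{document}
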